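\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\kasl}{\textup{ASL}$_K$}
\newcommand{\ED}{\textup{\textsc{ExactDel}}}
\newcommand{\BD}{\textup{\textsc{BoundDel}}}
\newcommand{\FD}{\textup{\textsc{FiniteDel}}}
\newcommand{\EXPS}{\textup{EXPSPACE}}
\newcommand{\ob}[1]{{}_\llcorner{#1}{}_\lrcorner}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\al}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathsf M}
\newcommand{\Nat}{\mathbb N}
\newcommand{\tw}{P^{\mathrm{tw}}}
\newcommand{\ev}[1]{\mathit{#1}}

\title{Finite-State Diagnosers for Infinite-State Plants}
\author{Claude}
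\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fault detection component that runs on board has a fixed amount of memory, while the plant it watches may contain unbounded buffers or real-valued quantities. Bozzano, Cimatti, Gario and Tonetta showed how to synthesize such components from specifications in their temporal epistemic language \kasl. Their theorem concerns finite plants, and they left infinite-state plants for future work.

We extend the theorem to Noetherian plants, while keeping the diagnoser finite-state. These plants include Petri nets, lossy channel systems and polynomial systems with disequality guards, with diagnosis conditions that refer to events and control locations. Consider a regular safety requirement that is preserved when more alarms are triggered. We prove that if any correct diagnoser meets it, then a finite-state one does. For effective plants, realizability is decidable and the diagnoser is computable. This covers all diagnosable exact-delay and non-maximal bounded-delay alarms. For Petri nets we also classify all twelve \kasl{} patterns. Existence of a finite-state diagnoser is \EXPS-complete for four of them, when the condition is a set of locations and delays are in unary. It is undecidable for the other eight.
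\end{abstract}

\noindent\textbf{Keywords:} fault detection and identification; diagnoser synthesis; temporal epistemic logic; well-structured systems; Petri nets.

\section{Introduction}

A Fault Detection and Identification (FDI) component, or \emph{diagnoser}, reads the observable events of a plant and triggers alarms about its hidden behavior. It must never trigger a false alarm, and it must report the conditions of interest within a prescribed delay. The language \kasl{} of Bozzano, Cimatti, Gario and Tonetta~\cite{BCGT15} makes these demands precise. Their main theorem states that, for a finite plant, every realizable specification is satisfied by a finite automaton whose states are the \emph{beliefs} of an observer, that is, the sets of plant states compatible with the observations.

Many plants are more naturally modeled with infinitely many states, and the extension to such plants is the first research direction listed in~\cite{BCGT15}. The belief construction still makes sense for them, but it yields an infinite machine. For a plant with a single buffer, this machine may already have to count without bound. An on-board component cannot do that.

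The goal of this paper is to determine when a finite-state diagnoser suffices, and to construct one. We consider \emph{Noetherian} plants, which include finite plants, well-structured transition systems and polynomial systems with disequality guards. Diagnosis conditions refer to events and to a finite labeling of states that respects the Noetherian structure, such as the control location. We do not assume finite branching, and we allow cycles of unobservable events.

Our construction rounds each belief up, retaining only what it implies about the next $k$ observations. This gives a sequence $D_0,D_1,\dots$ of correct finite-state diagnosers. The main result (Theorem~\ref{thm:main}) concerns regular safety requirements that are preserved when more alarms are triggered. \emph{If any correct diagnoser meets such a requirement, with however much memory, then $D_k$ meets it for all large $k$.} For effective plants, realizability is decidable and a suitable $D_k$ is computable. In particular, every diagnosable exact-delay alarm and every diagnosable non-maximal bounded-delay alarm has a finite-state diagnoser. Moreover, whenever an \kasl{} specification of any pattern has a finite-state diagnoser, $D_k$ is one for all large $k$. For finite plants this gives back the theorem of~\cite{BCGT15}.

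The remaining patterns can be realizable and yet need infinite memory. For Petri nets we settle the existence of a finite-state diagnoser for every pattern, as summarized in Table~\ref{tab}. The hardest decidable case is finite delay. There we characterize finite-state realizability by the absence of a certain run in a twin net. This yields an \EXPS{} algorithm, although the smallest diagnoser can have non-primitive-recursive size.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
 & \ED & \BD & \FD\\\hline
System, non-maximal & \EXPS-complete$^*$ & \EXPS-complete$^*$ & \EXPS-complete\\
System, maximal & \EXPS-complete$^*$ & undecidable & undecidable\\
Trace, non-maximal & undecidable & undecidable & undecidable\\
Trace, maximal & undecidable & undecidable & undecidable\\\hline
\end{tabular}
\caption{Existence of a finite-state diagnoser for a Petri net, when the diagnosis condition is a set of locations and delays are in unary. In the starred cases it is equivalent to diagnosability.}
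\label{tab}
\end{table}

The closest earlier result is the regular separability of disjoint languages of well-structured systems~\cite{CLM18,KM23}. It is a special case of our main theorem, and we compare the two in Section~\ref{sec:related}.

Section~\ref{sec:background} recalls \kasl{} and introduces a running example. Section~\ref{sec:char} defines the plants and requirements that we treat. Section~\ref{sec:synth} gives the synthesis algorithm and proves the main theorem. Section~\ref{sec:petri} is devoted to Petri nets. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related and future work.

\section{Background}\label{sec:background}

\subsection{Plants and Partial Observability}

A \emph{plant} is a tuple $P=\langle S,E,I,\to,E_o,\lambda\rangle$. Here $S$ is any set of states, $I\subseteq S$ is the set of initial states, $E$ is a finite set of events, ${\to}\subseteq S\times E\times S$ is the transition relation, and $E_o\subseteq E$ is the set of observable events. The map $\lambda:S\to\Lambda$ assigns labels from a finite set. Labels are used in specifications and are not observed. As in~\cite{BCGT15}, every state has a successor.

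A \emph{trace} is an infinite path $s_0,e_0,s_1,e_1,\dots$ with $s_0\in I$, and a \emph{run} is a finite prefix of a trace. The map $\obs$ erases unobservable events. The \emph{observation} at point $i$ is $\obs(e_0\cdots e_{i-1})$. Point $i$ is an \emph{observation point} if $i>0$ and $e_{i-1}\in E_o$.

A \emph{diagnoser} for a finite set $\al$ of alarms is a deterministic complete automaton over $E_o$, possibly infinite, whose states are annotated with subsets of $\al$. It \emph{triggers} $A\in\al$ at point $i$ if $i$ is an observation point and the state reached on the observation at $i$ is annotated with $A$.

\subsection{Alarm Specifications}

We use the temporal operators $X,F,G$ and the past operators $Y$ (yesterday) and $O$ (once). The operators $F$ and $O$ include the present point, and $F^{\le d},O^{\le d}$ restrict them to distance at most $d$. The formula $\ob\phi$ says that $\phi$ holds and the current point is an observation point, so $\ob A$ says that $A$ is triggered. The formula $\ob{K\phi}$ holds at an observation point if $\phi$ holds at every observation point, of every trace, that has the same observation.

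A \emph{diagnosis condition} $\beta$ is built with Boolean and past operators from predicates on the current label and on the event just taken. Each alarm $A$ has one of three delay types, which determines a formula $\tau=\tau_A$ and an operator $\M$:
\[
\begin{array}{lll}
\ED(A,\beta,d): & \tau=Y^d\beta, & \M=X^d,\\
\BD(A,\beta,d): & \tau=O^{\le d}\beta, & \M=F^{\le d},\\
\FD(A,\beta): & \tau=O\beta, & \M=F.
\end{array}
\]
The requirements of~\cite{BCGT15} on all traces are the following:
\[
\begin{array}{ll}
\text{correctness:} & G(\ob A\to\tau),\\
\text{System completeness:} & G(\beta\to\M\,\ob A),\\
\text{Trace completeness:} & G((\beta\wedge\M\,\ob{K\tau})\to\M\,\ob A),\\
\text{maximality:} & G(\ob{K\tau}\to\ob A).
\end{array}
\]
An \kasl{} \emph{pattern} chooses a delay type and one form of completeness. It always requires correctness and may also require maximality, so there are twelve patterns. A \emph{specification} gives a pattern for each alarm. An alarm is \emph{diagnosable} if $G(\beta\to\M\,\ob{K\tau})$ holds on all traces.

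\subsection{The Belief Diagnoser}

Past formulas can be evaluated by a finite deterministic monitor. After composing $P$ with such a monitor, we may assume that the label of a state determines the value of each $\beta$ and each $\tau_A$. Let $N_A$ be the set of states where $\tau_A$ is false.

For $B\subseteq S$ and $e\in E_o$, let $\post_e(B)$ be the set of states reached from $B$ by unobservable steps followed by one $e$-step. Put $\post_\varepsilon(B)=B$ and $\post_{we}(B)=\post_e(\post_w(B))$. The \emph{belief diagnoser} $D_\infty$ is in state $\post_w(I)$ after reading $w$. It annotates $B$ with $A$ iff $B\cap N_A=\emptyset$.

\begin{lem}[cf.\ \cite{BCGT15}]\label{lem:belief}
$D_\infty$ triggers $A$ exactly where $\ob{K\tau_A}$ holds. It is correct, and every correct diagnoser triggers $A$ only where $D_\infty$ does.
\end{lem}
\begin{proof}
For $w\neq\varepsilon$, the set $\post_w(I)$ consists of the states that occur at observation points with observation $w$. This gives the first statement and correctness. A diagnoser that triggers $A$ on $w$ does so at all these points, so if it is correct then $\post_w(I)\cap N_A=\emptyset$.
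\end{proof}

All requirements other than correctness are preserved when more alarms are triggered. Hence $D_\infty$ satisfies every specification that has a diagnoser at all. It is finite-state when $S$ is finite, which is the synthesis theorem of~\cite{BCGT15}.

\subsection{Running Example}\label{sec:example}

A \emph{Petri net plant} is given as a vector addition system with states. It has finitely many locations, $n$ counters, finitely many initial states, and finitely many rules $(q,e,v,q')$ with $v\in\mathbb Z^n$. Such a rule leads from $(q,x)$ to $(q',x+v)$ with event $e$, provided $x+v\in\Nat^n$. The label of a state is its location.

Our example is a buffer with one counter and the rules
\[
\begin{array}{lll}
(\ev{ok},\ev{in},+1,\ev{ok}), & (\ev{ok},\ev{out},-1,\ev{ok}), & (\ev{ok},\ev{fail},0,\ev{glitch}),\\
(\ev{glitch},\ev{out},0,\ev{halt}), & (\ev{halt},\ev{err},0,\ev{halt}), & (\ev{stuck},\ev{out},0,\ev{stuck}).
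\end{array}
\]
Only $\ev{fail}$ is unobservable, and the initial states are $(\ev{ok},0)$ and $(\ev{stuck},0)$. Thus the unit may be stuck from power-up, or may later produce a spurious output and report an error. Let $\beta$ say that the location is not $\ev{ok}$. Then $\BD(A,\beta,2)$ is diagnosable.

A maximal diagnoser triggers $A$ on $\ev{in}^j\ev{out}^{j+1}$, while a correct one does not trigger it on $\ev{in}^{j'}\ev{out}^{j+1}$ for $j'>j$. So no finite-state diagnoser is both correct and maximal, and minimizing $D_\infty$ does not help.

\section{Formal Characterization}\label{sec:char}

\subsection{Noetherian Plants}

The following notion adapts the Noetherian transition systems of Goubault-Larrecq~\cite{GL07,GL10}. Write $\pre_e(U)$ for the set of states with an $e$-successor in $U$.

\begin{defi}
A plant is \emph{Noetherian} if it has a family of subsets of $S$, called \emph{open}, such that:
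\begin{enumerate}
\item $\emptyset$ and each $\lambda^{-1}(l)$ are open, and so are finite unions and intersections of open sets;
\item $\pre_e(U)$ is open for every event $e$ and open set $U$;
\item there is no infinite strictly increasing chain of open sets.
\end{enumerate}
It is \emph{effective} if open sets have finite codes on which the operations in (1) and (2) are computable, and $U\subseteq V$ and $I\cap U=\emptyset$ are decidable.
\end{defi}

\paragraph{Finite plants.} All sets are open.

\paragraph{Well-structured plants.} Suppose $S$ has a well-quasi-order such that $s\le t$ implies $\lambda(s)=\lambda(t)$, and each step $s\xrightarrow{e}s'$ is matched by a step $t\xrightarrow{e}t'\ge s'$. The upward-closed sets can then be taken as the open sets. This covers Petri nets, reset and transfer nets, and lossy channel systems with losses folded into the steps, all labeled by control locations. With finitely many initial states these models are effective, since upward-closed sets are coded by their minimal elements~\cite{FS01}.

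\paragraph{Polynomial plants.} States are pairs $(q,x)$ of a location, which is also the label, and a vector $x\in\mathbb R^n$. Each of finitely many rules leads from $(q,x)$ to $(q',f(x,u))$ for every disturbance $u\in\mathbb R^m$ with $g(x,u)\ne0$, where $f$ and $g$ are polynomial. A set is open if its complement is algebraic in each location. A rule can lead from $x$ into $\{p\neq0\}$ iff some coefficient of $g(x,u)\,p(f(x,u))$, as a polynomial in $u$, is nonzero at $x$. This gives (2), and Hilbert's basis theorem gives (3). If the rules have rational coefficients and $I$ is semialgebraic over $\mathbb Q$, the plant is effective by the decidability of real arithmetic.

\begin{lem}\label{lem:product}
The product of a Noetherian plant with a finite automaton that reads events and labels satisfies (1)--(3), and it is effective if the plant is. In that case it is decidable whether the product reaches a given state of the automaton.
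\end{lem}
\begin{proof}
Label $(s,m)$ by $(\lambda(s),m)$. Call $U$ open if each slice $U_m=\{s:(s,m)\in U\}$ is open. Conditions (1) and (3) are inherited. The $m$-slice of $\pre_e(U)$ is the union of the sets $\pre_e(\lambda^{-1}(l)\cap U_{m'})$ over the automaton transitions from $m$ to $m'$ that read $(e,l)$. This gives (2). Whether $U$ contains an initial state is determined by the finitely many tests $I\cap\lambda^{-1}(l)\cap U_m=\emptyset$. To decide reachability, iterate $U\mapsto U\cup\bigcup_e\pre_e(U)$ until it stabilizes, and test for an initial state.
\end{proof}

In particular, composing with the monitor preserves our assumptions, and each $N_A$ is open.

Some restriction on the labels is necessary. Keep only the location $\ev{ok}$ of the running example, and let $\beta$ say that the buffer has just become empty. The plant is fully observable, so $\ED(A,\beta,0)$ is diagnosable. But a diagnoser has to count.

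\subsection{Requirements as Watchdogs}

We describe a requirement by an automaton that looks for missing alarms.

\begin{defi}
A \emph{watchdog} $\W$ has a finite set $R$ of states, initial states $\iota(l)\subseteq R$ for each label $l$, a set of \emph{error} states, and transitions $(r,e,l,H,r')$ with $H\subseteq\al$. Such a transition follows an $e$-step of the plant into a state labeled $l$, and \emph{claims} that no alarm of $H$ is triggered at the new point. Since nothing is triggered after an unobservable event, we take $H=\emptyset$ if $e\notin E_o$. A path of $\W$ along a run or trace from $s_0$ starts in $\iota(\lambda(s_0))$.

A diagnoser \emph{violates the safety watchdog} $\W$ if, along some run, $\W$ has a path to an error state all of whose claims are true. It \emph{violates the B\"uchi watchdog} $\W$ if, along some trace, $\W$ has a path with true claims that visits error states infinitely often. Otherwise it \emph{satisfies} $\W$. A watchdog is \emph{realizable} if some correct diagnoser, finite-state or not, satisfies it.
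\end{defi}

Safety watchdogs express every safety property whose bad prefixes, annotated with the triggered alarms, form a regular set closed under deleting alarms. Indeed, take an automaton for the bad prefixes, and replace each set of triggered alarms by the claim that the other alarms are not triggered. Conjunction of requirements is disjoint union of watchdogs. We use the following instances.

\begin{itemize}
\item For System completeness of $\BD(A,\beta,d)$, a safety watchdog guesses a point $i$ where $\beta$ holds, claims that $A$ is not triggered at $i,\dots,i+d$, and stops in an error state.
\item For $\ED(A,\beta,d)$, it makes the claim only at $i+d$.
\item For $\FD(A,\beta)$, a B\"uchi watchdog guesses $i$, and from then on stays in an error state and claims that $A$ is not triggered.
\end{itemize}
A watchdog can also confine these demands to a regular set of operating scenarios, for plants that are not diagnosable on all traces.

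\section{Synthesis of a Finite-State Diagnoser}\label{sec:synth}

Throughout this section, $P$ is Noetherian.

\subsection{Synthesis Algorithm}

For $A\in\al$ and $w\in E_o^*$, define the \emph{test}
\[U_{A,w}=\{s\in S:\post_w(\{s\})\cap N_A\ne\emptyset\}.\]
A belief meets $U_{A,w}$ iff observing $w$ next would leave $\tau_A$ uncertain or false. We have $U_{A,\varepsilon}=N_A$, and
\begin{equation}\label{eq:shift}
B\text{ meets }U_{A,ew}\quad\text{iff}\quad\post_e(B)\text{ meets }U_{A,w}.
\end{equation}
For an open set $U$, let $\mathit{Pre}_e(U)$ be the closure of $\pre_e(U)$ under unobservable predecessors. By (3) this closure is reached in finitely many iterations, so it is open. Since $U_{A,ew}=\mathit{Pre}_e(U_{A,w})$, all tests are open.

Let $T_k=\{U_{A,w}:A\in\al,\ |w|\le k\}$. The \emph{rounding} of $B\subseteq S$ is
\[\rho_k(B)=S\setminus\bigcup\{U\in T_k:U\cap B=\emptyset\}.\]
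It contains $B$ and meets exactly the same tests of $T_k$ as $B$. This is a predicate abstraction~\cite{GS97}, applied to beliefs.

\begin{defi}
The \emph{diagnoser with look-ahead $k$}, written $D_k$, starts in $\rho_k(I)$ and moves from $b$ to $\rho_k(\post_e(b))$ on $e\in E_o$. It annotates $b$ with $A$ iff $b\cap N_A=\emptyset$.
\end{defi}

If $P$ is effective, $D_k$ can be computed by exploring its reachable states. A state $b$ is coded by its open complement $V$, and $\post_e(b)$ misses a test $U$ iff $\mathit{Pre}_e(U)\subseteq V$. The synthesis algorithm builds $D_0,D_1,\dots$ until one of them meets the requirement or a proof of unrealizability is found (Theorem~\ref{thm:effective}).

\subsection{Running Example}

In the buffer example $\tau$ is equivalent to $\beta$, and the nonempty tests in $T_k$ are the sets $\{(\ev{ok},x):x\ge j\}$ with $j\le k$. The diagnoser $D_0$ triggers $A$ only once it has seen $\ev{err}$, so it misses a unit stuck from power-up.

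The diagnoser $D_1$ has three states: \emph{empty}, \emph{unknown} and \emph{alarm}. It starts in \emph{empty}, from which $\ev{in}$ leads to \emph{unknown} and $\ev{out}$ leads to \emph{alarm}. The event $\ev{err}$ always leads to \emph{alarm}, and all other transitions are loops. This diagnoser is correct and System complete for $\BD(A,\beta,2)$.

\subsection{Formal Properties of the Synthesized Diagnoser}

\begin{thm}[Correctness]\label{thm:correct}
$D_k$ is deterministic and correct, and it has at most $2^{|T_k|}$ states.
\end{thm}
\begin{proof}
Each state is determined by a subset of $T_k$. By induction on $w$, the state reached on $w$ contains $\post_w(I)$. So $D_k$ triggers an alarm only where $D_\infty$ does.
\end{proof}

The difficulty is completeness. Rounding loses information at every step, and the losses accumulate over an unbounded run. We show that, for large $k$, no single rounding can turn a situation in which the requirement can still be met into one in which it cannot.

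Fix a safety watchdog $\W$. An \emph{error path from $r$} is a path $\pi=t_1\cdots t_n$ of $\W$, possibly empty, from $r$ to an error state. Write $t_j=(r_{j-1},e_j,l_j,H_j,r_j)$. Let $V_\pi$ be the set of plant states from which some path takes the events $e_1,\dots,e_n$ and enters the labels $l_1,\dots,l_n$. It is open by (1) and (2). The \emph{tests of $\pi$} are the sets $U_{A,\obs(e_1\cdots e_j)}$ with $j\le n$ and $A\in H_j$. They belong to $T_n$.

\begin{defi}
Let $s\in S$, $r\in R$ and $B\subseteq S$. An error path $\pi$ from $r$ \emph{certifies} $(s,r,B)$ if $s\in V_\pi$ and $B$ meets every test of $\pi$. A triple with a certificate is \emph{doomed}. A triple $(s,r,I)$ with $s\in I$ and $r\in\iota(\lambda(s))$ is \emph{initial}.
\end{defi}

\begin{lem}\label{lem:initial}
$\W$ is realizable iff no initial triple is doomed.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:belief}, a claim that is true for $D_\infty$ is true for every correct diagnoser. So $\W$ is realizable iff $D_\infty$ satisfies it. Moreover, $D_\infty$ does not trigger $A$ on $w$ iff $I$ meets $U_{A,w}$. Hence violations by $D_\infty$ correspond exactly to certificates of initial triples.
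\end{proof}

The next lemma is in essence the fact that products and powersets of Noetherian spaces are Noetherian~\cite{GL07}. We give a direct proof.

\begin{lem}\label{lem:compact}
There is $k_0$ such that every doomed triple has a certificate of length at most $k_0$.
\end{lem}
\begin{proof}
Suppose not. Since $R$ is finite, there is an $r$ for which no finite set of error paths certifies all doomed triples $(s,r,B)$. We can therefore choose $s_n,B_n,\pi_n$ for $n\in\Nat$ such that $\pi_n$ certifies $(s_n,r,B_n)$ and no $\pi_m$ with $m<n$ does.

Each $\pi_m$ imposes finitely many conditions on a pair $(s,B)$. Each condition has the form ``$s\in V$'' or ``$B$ meets $V$'', with $V$ open. Some condition of $\pi_0$ fails at $(s_n,B_n)$ for infinitely many $n$. Discard all other indices $n>0$. Repeat this with the least remaining positive index, and so on. After renumbering, each $\pi_m$ has a condition, with open set $V_m$, that holds at $(s_m,B_m)$ and fails at $(s_n,B_n)$ for all $n>m$. Passing to a further subsequence, we may assume that all these conditions have the same form.

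For the first form let $x_m=s_m$. For the second, choose $x_m\in B_m\cap V_m$. In both cases $x_n\in V_n$, and $x_n\notin V_m$ for $m<n$. Thus the open sets $V_0\cup\dots\cup V_n$ increase strictly, contradicting (3).
\end{proof}

\begin{thm}[Completeness; main theorem]\label{thm:main}
Let $P$ be a Noetherian plant and $\W$ a safety watchdog. If some correct diagnoser satisfies $\W$, then the correct finite-state diagnoser $D_k$ satisfies $\W$ for all $k\ge k_0$, where $k_0$ is as in Lemma~\ref{lem:compact}.
\end{thm}
\begin{proof}
Let $k\ge k_0$. We first observe that
\begin{equation}\label{eq:round}
\text{if }(s,r,\rho_k(B))\text{ is doomed, then so is }(s,r,B).
\end{equation}
Indeed, the first triple has a certificate of length at most $k$. Its tests lie in $T_k$, so $B$ meets them too.

Suppose $D_k$ violates $\W$ along the run $s_0,e_0,\dots,s_n$. Let $r_0,\dots,r_n$ be the states of the watchdog, and let $b_i$ be the state of $D_k$ at point $i$. We show by downward induction that every $(s_i,r_i,b_i)$ is doomed.

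For $i=n$, the empty path is a certificate. Assume that $(s_{i+1},r_{i+1},b_{i+1})$ is doomed, and let $t=(r_i,e_i,\lambda(s_{i+1}),H,r_{i+1})$ be the transition taken by the watchdog.

If $e_i$ is unobservable, then $b_{i+1}=b_i$ and $H=\emptyset$. So if $\pi$ certifies $(s_{i+1},r_{i+1},b_{i+1})$, then $t\pi$ certifies $(s_i,r_i,b_i)$.

If $e_i$ is observable, then $b_{i+1}=\rho_k(B)$ with $B=\post_{e_i}(b_i)$. By~\eqref{eq:round}, some $\pi$ certifies $(s_{i+1},r_{i+1},B)$. For $A\in H$ the claim of $t$ is true, so $b_{i+1}$ meets $N_A$. Since $N_A\in T_k$, the set $B$ meets $N_A$ as well. The tests of $t\pi$ are the sets $U_{A,e_i}$ for $A\in H$, and the sets $U_{A,e_iw}$ for the tests $U_{A,w}$ of $\pi$. By~\eqref{eq:shift}, $b_i$ meets all of them. Also $s_i\in V_{t\pi}$. So $t\pi$ certifies $(s_i,r_i,b_i)$.

It follows that $(s_0,r_0,\rho_k(I))$ is doomed. By~\eqref{eq:round}, the initial triple $(s_0,r_0,I)$ is doomed. By Lemma~\ref{lem:initial}, $\W$ is not realizable.
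\end{proof}

\begin{thm}[Effectiveness]\label{thm:effective}
For an effective Noetherian plant, realizability of a safety watchdog is decidable. If the watchdog is realizable, a correct finite-state diagnoser satisfying it can be computed.
\end{thm}
\begin{proof}
For $k=0,1,\dots$ perform two checks. First, compute $D_k$ and decide whether it satisfies $\W$. This is a reachability question in the product of $P$ with the finite automata $D_k$ and $\W$, so Lemma~\ref{lem:product} applies. Second, for each label $l$ and each error path $\pi$ of length $k$ from a state of $\iota(l)$, decide whether $I$ meets $\lambda^{-1}(l)\cap V_\pi$ and all tests of $\pi$.

If $\W$ is realizable, the first check eventually succeeds by Theorem~\ref{thm:main}. Otherwise the second eventually finds a doomed initial triple, which proves unrealizability by Lemma~\ref{lem:initial}.
\end{proof}

The running example shows that maximality cannot always be achieved. The diagnosers $D_k$ come as close to it as finite memory allows.

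\begin{thm}[Maximality]\label{thm:max}
$D_k$ triggers the same alarms as $D_\infty$ on observations of length at most $k$. If $D$ is any correct finite-state diagnoser, then for all large $k$, $D_k$ triggers every alarm wherever $D$ does.
\end{thm}
\begin{proof}
By~\eqref{eq:shift} and induction on $|w|\le k$, the states of $D_k$ and $D_\infty$ after $w$ meet the same tests of $T_{k-|w|}$. These include every $N_A$.

For the second statement, take the safety watchdog that simulates $D$ and may enter an error state by claiming that an alarm triggered by $D$ is not triggered. It is satisfied by $D$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{cor}\label{cor:asl}
Let $P$ be a Noetherian plant.
\begin{enumerate}
\item Suppose every alarm of a specification is System \ED{} (maximal or not) or non-maximal System \BD. Then the specification has a finite-state diagnoser iff all its alarms are diagnosable. If $P$ is effective, this is decidable and the diagnoser is computable.
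\item If an arbitrary \kasl{} specification has a finite-state diagnoser, then $D_k$ satisfies it for all large $k$.
\end{enumerate}
\end{cor}
\begin{proof}
(1) Completeness of these alarms is a safety watchdog, and by Lemma~\ref{lem:belief} it is realizable iff the alarms are diagnosable. Apply Theorems~\ref{thm:main} and~\ref{thm:effective}. For \ED, maximality follows from completeness: if $KY^d\beta$ holds at $i$, then $\beta$ holds at $i-d$, so $A$ is triggered at $i$.

(2) This follows from Theorems~\ref{thm:correct} and~\ref{thm:max}, since completeness and maximality are preserved when more alarms are triggered.
\end{proof}

\section{Finite-State Diagnosers for Petri Nets}\label{sec:petri}

We now prove the entries of Table~\ref{tab}. Alarms of an \kasl{} specification are independent, so we consider a single alarm $A$. The input is a Petri net plant with numbers in binary, a set of locations $\beta$, and, where relevant, a delay $d$ in unary.

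\subsection{Exact and Bounded Delay}

\begin{lem}\label{lem:hard}
For every pattern, existence of a finite-state diagnoser is \EXPS-hard if completeness is of System type.
\end{lem}
\begin{proof}
Reachability of a location $q$ in a net is \EXPS-hard~\cite{Lip76}. Give all rules the same observable event $a$. Add a rule from $q$ to a new location $q_\beta$, and a loop at every location, all with event $a$ and effect $0$. Let $\beta=\{q_\beta\}$. There is a trace that avoids $\beta$ and has observation $a^\omega$, so no correct diagnoser ever triggers $A$. The diagnoser that never triggers $A$ is correct and maximal, and it is complete iff $q$ is unreachable.
\end{proof}

\begin{thm}\label{thm:bounded}
For System \ED{} (maximal or not) and non-maximal System \BD, existence of a finite-state diagnoser for a Petri net plant is \EXPS-complete. If one exists, then $D_k$ is one for some $k$ doubly exponential in the input size.
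\end{thm}
\begin{proof}
Compose the plant with the monitor that stores the last $d+1$ values of $\beta$. An error path of the completeness watchdog makes at most $d+1$ claims. Form a net consisting of one copy of the plant, followed by the watchdog, and $d+1$ \emph{witness} copies. A witness can be retired at any time. Until then it takes unobservable steps alone, and synchronizes with the first copy on every observable event. A claim is allowed only if some witness enters $N_A$ in the same step.

Using one witness per claim, we see that $(s,r,B)$ is doomed iff this net can reach an error state from a state with components $s$ and $r$ in which each witness is in $B$ or retired. Such a run of length $\ell$ gives a certificate of length at most $\ell$.

We use Rackoff's bound~\cite{Rac78}, with locations made explicit. In a net with $n$ counters, $q$ locations and updates of absolute value at most $a\ge1$, a location that is reachable from a state is reachable from it in at most $(2qa)^{2^{p(n)}}$ steps. Here $p$ is a fixed polynomial, and the bound does not depend on the starting state. Our net has polynomially many counters and exponentially many locations. Hence $k_0$ can be taken doubly exponential.

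A doomed initial triple can be found by guessing a run of this length one state at a time, which takes exponential space. The upper bound follows from Lemma~\ref{lem:initial}, Corollary~\ref{cor:asl} and Savitch's theorem. The lower bound is Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Finite Delay}

For finite delay, diagnosability no longer guarantees a finite-state diagnoser. We give an exact criterion. It applies to $\tau_A=O\beta$ and any B\"uchi watchdog $\W$, so completeness may also be restricted to the traces that satisfy an $\omega$-regular fairness assumption.

Double the locations so that they record whether $O\beta$ holds, and call a location \emph{nominal} if $O\beta$ is false there. A \emph{witness} is a copy of $P$ restricted to nominal locations. It has one extra location $\bot$, and a rule $(p,e,0,\bot)$ for every $e\in E_o$ and every location $p$ of the witness, including $\bot$.

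\begin{defi}
The \emph{twin net} $\tw$ combines a copy of $P$ with counters $x\in\Nat^n$, the watchdog, a witness with counters $y\in\Nat^n$, and one more counter $z$. Its rules are:
\begin{itemize}
\item an unobservable rule of the witness;
\item an unobservable rule of $P$ together with a matching watchdog transition;
\item an observable rule of $P$ together with a matching watchdog transition and a witness rule with the same event. If the watchdog claims that $A$ is not triggered, the witness rule must not lead to $\bot$.
\end{itemize}
In the last two cases, $z$ is incremented if the watchdog transition ends in an error state. Initially $P$ and $\W$ are in matching initial states, $z=0$, and the witness is in a nominal initial state of $P$ or in $(\bot,0)$.
\end{defi}

Along a run of $\tw$, every claim is true for every correct diagnoser. Indeed, at each claim the witness provides an observation point with the same observation where $O\beta$ is false.

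A \emph{scheme} is an initial state of $\tw$ together with a path $u_1c_1\cdots u_mc_m$ of rules from its location, where each $c_j$ starts and ends in the same location. We require that every counter on which $c_j$ has negative total effect has positive effect under some $c_i$ with $i<j$. The scheme is \emph{critical} if $c_m$ has nonnegative effect on all counters $x$ and positive effect on $z$. A \emph{critical run} is a critical scheme that keeps all counters nonnegative.

The \emph{pump} of a counter is the first $c_j$ that has positive effect on it, if there is one.

\begin{lem}\label{lem:pump}
Suppose that in a scheme every counter stays nonnegative up to the end of its pump, or throughout if it has no pump. Then for every $n_m\ge1$ there are $n_1,\dots,n_{m-1}\ge1$ such that $u_1c_1^{n_1}\cdots u_mc_m^{n_m}$ is a run.
\end{lem}
\begin{proof}
Choose $n_{m-1},\dots,n_1$ in this order. Let $n_j$ exceed the sum of the absolute values of all updates that come after the block $c_j^{n_j}$.

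Fix a counter. The cycles before its pump, or all cycles if it has no pump, have effect $0$ on it. Repeating them does not change the values it takes. If its pump is $c_j$, it therefore stays nonnegative through the block $c_j^{n_j}$, and it leaves that block with value at least $n_j$. This pays for all later updates.
\end{proof}

\begin{thm}\label{thm:critical}
Let $P$ be a Petri net plant with $n$ counters, let $\tau_A=O\beta$, and let $\W$ be a B\"uchi watchdog. The following are equivalent:
\begin{enumerate}
\item some correct finite-state diagnoser satisfies $\W$;
\item $\tw$ has no critical run;
\item $\tw$ has no critical run with $m\le2n+2$.
\end{enumerate}
\end{thm}
\begin{proof}
(1)$\Rightarrow$(2). Suppose there is a critical run, and let $D$ be a correct diagnoser with $h$ states. By Lemma~\ref{lem:pump} there is a run $u\,c_m^h$ of $\tw$, and all its claims are true for $D$.

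The cycle $c_m$ does not decrease $x$, and it increases $z$. So $u\,c_m^\omega$ projects to a trace of $P$ and a watchdog path that visits error states infinitely often. The state of $D$ at the start of one copy of $c_m$ determines its state at the start of the next. Hence every copy starts in a state in which one of the first $h$ copies started. The alarms triggered within a copy depend only on that state. So all claims are true, and $D$ violates $\W$.

(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). We construct a diagnoser from a Karp--Miller forest~\cite{KM69} of $\tw$, and show that a violation would give a critical run.

\emph{The forest.} Allow counters to take the value $\omega$, which exceeds all integers and is unchanged by updates. Order these extended states componentwise within each location. The roots are the initial states of $\tw$. A node is treated by the first case that applies.
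\begin{itemize}
\item If it equals a proper ancestor, it is a leaf.
\item If it is strictly above an ancestor with the same set of $\omega$-counters, choose one such ancestor. The node is \emph{accelerated}: its only child is obtained by setting to $\omega$ the counters in which the two differ.
\item Otherwise it is \emph{expanded}: its children are its successors under the rules.
\end{itemize}
On an infinite branch the set of $\omega$-counters would eventually be constant, and Dickson's lemma would then force one of the first two cases. So the forest is finite by K\"onig's lemma.

Let $\mathcal C$ be the set of extended states that are less than or equal to the value of some node. Every node's value is at most that of an expanded node. To see this, take a node of least depth with that value. It is either expanded or accelerated, and in the latter case we continue with its child, which has more $\omega$-counters. It follows that $\mathcal C$ is closed under the rules.

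Let $h$ exceed all finite counter values in the forest and in $I$. Then $\mathcal C$ is also closed under replacing a value $\ge h$ by $\omega$, because any node above the state has $\omega$ in that counter.

\emph{The diagnoser.} Let $P_h$ be the restriction of $P$ to nominal locations, modified so that after each step all values $\ge h$ become $\omega$. It is finite, and it simulates every run of $P$ that avoids $\beta$. Let $D$ track the belief of $P_h$ and trigger $A$ when this belief is empty. Then $D$ is finite-state and correct.

\emph{A violation gives a cycle.} Suppose $D$ violates $\W$ along a trace $\sigma$. At each claim, $P_h$ has a path with the current observation. We choose a single witness for all claims. If there are no claims, it starts in $\bot$. If there are finitely many, it follows a path of $P_h$ for the last one, and moves to $\bot$ at the next observable event, if any. If there are infinitely many, K\"onig's lemma gives an infinite path of $P_h$ with the same observations as $\sigma$, and the witness follows it.

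Interleaving the witness with $\sigma$ and the watchdog path gives an infinite sequence of extended states of $\tw$. Each step applies a rule and then replaces the values $\ge h$ of $y$ by $\omega$. The sequence stays in $\mathcal C$. The counters $x$ and $z$ stay finite, $z$ is unbounded, and $y$ takes finitely many values. From some point on no replacement occurs.

By Dickson's lemma there are two states after that point, $g$ and a later one, with the same location and the same $y$, such that $x$ has not decreased and $z$ has increased. Let $c$ be the sequence of rules between them. It can be fired from $g$, and it has negative effect only on counters that are $\omega$ in $g$. Both facts remain true for a node $g'\ge g$.

\emph{The cycle gives a critical run.} The branch to $g'$ contains at most $2n+1$ accelerations. Let $c_1,\dots,c_{m-1}$ be the segments from the chosen ancestors to the accelerated nodes. The two ends of a segment have the same $\omega$-counters, so no segment contains an acceleration, and the segments are disjoint. With $c_m=c$, the rules on the branch followed by $c$ have the form $u_1c_1\cdots u_mc_m$, where $m\le 2n+2$.

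A counter that becomes $\omega$ through $c_j$ has positive effect under $c_j$ and effect $0$ under the earlier cycles. Its values on the branch are exact up to the end of $c_j$. A counter that is finite in $g'$ has effect $0$ under $c_1,\dots,c_{m-1}$ and nonnegative effect under $c_m$, and it is exact throughout. So we have a critical scheme that satisfies the hypothesis of Lemma~\ref{lem:pump}. Apply the lemma with $n_m=1$, and absorb the extra copies of each $c_j$ into $u_j$. The result is a critical run with $m\le2n+2$, contradicting (3).
\end{proof}

In the running example, add the rule $(\ev{ok},\ev{fail},0,\ev{stuck})$. The alarm $\FD(A,\beta)$ is diagnosable, because a stuck unit eventually produces more outputs than it has received inputs. However, the twin net has a critical run. Both copies fire $c_1=\ev{in}$, the first copy fails into $\ev{stuck}$, and both fire $c_2=\ev{out}$, which decreases $y$ but not $x$. Hence there is no finite-state diagnoser.

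\begin{thm}\label{thm:finite}
Under the assumptions of Theorem~\ref{thm:critical}, existence of a correct finite-state diagnoser satisfying $\W$ is \EXPS-complete, and such a diagnoser is computable when it exists. The same holds for non-maximal System \FD.
\end{thm}
\begin{proof}
We use Demri's theorem that the \emph{generalized unboundedness problem} is in \EXPS~\cite[Section~3.2 and Theorem~4.5]{Dem10}. An instance consists of a net, an initial state, and an integer interval, possibly unbounded, for each counter and each $j\le m$. It asks for a run $u_1c_1\cdots u_mc_m$ in which each $c_j$ is a cycle on locations, each effect of $c_j$ lies in its interval, and each counter decreased by $c_j$ is increased by an earlier $c_i$.

A critical run is the case where the intervals for $c_m$ are $[0,\infty)$ on $x$ and $[1,\infty)$ on $z$, and all other intervals are $\mathbb Z$. The twin net has polynomial size. So condition (3) of Theorem~\ref{thm:critical} reduces to polynomially many instances of polynomial size. The diagnoser is constructed in the proof of that theorem. The lower bound is Lemma~\ref{lem:hard}.
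\end{proof}

Theorem~\ref{thm:bounded} yields diagnosers of elementary size. No such bound holds for finite delay, even when the plant is finite.

\begin{prop}
For non-maximal System \FD, the size of the smallest finite-state diagnoser, when one exists, is not bounded by any primitive recursive function of the size of the net.
\end{prop}
\begin{proof}
There are nets with finitely many reachable states in which the largest value $L$ of a designated counter has no primitive recursive bound in the size of the net~\cite{MM81}. Let the plant run such a net unobservably. At any time it may move, unobservably, to a location where the observable event $a$ decrements the designated counter. From there it may start to emit another event forever. A second initial location, the only one in $\beta$, emits $a$ forever.

Triggering $A$ after more than $L$ occurrences of $a$ is correct and complete. A complete diagnoser with $h$ states triggers $A$ on $a^j$ for some $1\le j\le h$, and correctness forces $j>L$.
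\end{proof}

Theorem~\ref{thm:finite} also does not extend to all effective Noetherian plants.

\begin{prop}\label{prop:lossy}
For lossy counter machines, existence of a finite-state diagnoser for non-maximal System \FD{} is undecidable.
\end{prop}
\begin{proof}
It is undecidable whether a lossy counter machine terminates for all initial counter values~\cite{May03}. Given such a machine, let the plant first increment arbitrary counters with event $a$. With event $b$ it then either enters an idle location that emits $b$ forever, or starts the machine, whose steps all emit $b$. From any location of the machine it may start to emit $c$ forever. All events are observable, and $\beta$ is the set of locations of the machine.

If the machine always terminates, triggering $A$ on $c$ is correct and complete. Otherwise some trace that meets $\beta$ has observation $a^jb^\omega$. So does an idle trace, and no diagnoser exists.
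\end{proof}

\subsection{Maximality and Trace Diagnosability}

\begin{thm}\label{thm:undec}
For Petri net plants, existence of a finite-state diagnoser is undecidable for each of the six Trace patterns, for maximal System \BD, and for maximal System \FD. This holds already for $d=1$, and for plants on which the specification has an infinite-state diagnoser.
\end{thm}
\begin{proof}
It is undecidable whether the set $L\subseteq\Sigma^*$ of label sequences of the finite firing sequences of a labeled Petri net is regular~\cite{JEM99}. We simulate such a net by splitting each transition into an unobservable rule that consumes tokens and an observable rule that produces tokens and emits the label. Between transitions, the plant may emit $\#$ and move to a location $\ev{end}$, which emits $\$$ forever.

A second initial location $\ev{free}$ loops on every letter of $\Sigma$, and moves on $\#$ to a location $\ev{hit}$. From $\ev{hit}$ the only rule leads to $\ev{end}$. Let $\beta=\{\ev{hit}\}$, let $d=1$, and write $\bar L=\Sigma^*\setminus L$.

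\emph{Trace patterns.} Let the rule from $\ev{hit}$ emit $\$$. The observations on which $K\tau$ holds form the language $\bar L\#\$$ for \ED, the language $\bar L\#\{\varepsilon,\$\}$ for \BD, and the language $\bar L\#\$^*$ for \FD. If $L$ is regular, a finite automaton therefore triggers the same alarms as $D_\infty$, and it satisfies the specification.

Conversely, let a finite-state diagnoser $D$ satisfy the specification. If $w\in L$, correctness forbids any alarm along $w\#\$^\omega$. If $w\in\bar L$, Trace completeness forces an alarm at or after $\#$. So the state of $D$ after $w$ determines whether $w\in L$, and $L$ is regular.

\emph{System patterns.} Let the rule from $\ev{hit}$ emit a new observable event $g$. Both alarms are then diagnosable. The observations on which $K\tau$ holds form the language $\bar L\#\cup\Sigma^*\#g$ for \BD, and the language $\bar L\#\cup\Sigma^*\#g\$^*$ for \FD. If $L$ is regular, we again obtain a finite-state diagnoser. Conversely, a correct maximal diagnoser triggers $A$ on $w\#$ iff $w\in\bar L$. If it is finite-state, then $L$ is regular.

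In all cases $D_\infty$ satisfies the specification.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{FDI Specification and Synthesis}

Diagnosers built from beliefs go back to Sampath et al.~\cite{SSL95}. The specification language, the asynchronous semantics and the synthesis theorem that we extend are from~\cite{BCGT15}. Bittner et al.~\cite{BBC22} study diagnosability of such alarms under fairness. Bollig et al.~\cite{BFNZ26} prove that model checking an epistemic metric logic with past, which expresses several diagnosis properties, is \EXPS-complete over finite B\"uchi automata. Our concern is the memory of the diagnoser when the plant is infinite.

\subsection{Regular Separability}

Czerwi\'nski et al.~\cite{CLM18} proved that two disjoint languages of well-structured systems are separated by a regular language, under a mild hypothesis that Keskin and Meyer~\cite{KM23} removed. Their idea of extracting a finite automaton from an inductive invariant underlies our proof, where the invariant is the set of triples that are not doomed.

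Their theorem follows from Corollary~\ref{cor:asl}. Take the disjoint union of the two systems, let final states emit $\#$ and enter a sink, and add a fresh idle event to avoid deadlocks. Ask for an alarm with exact delay $0$ whenever the first system emits $\#$. This is diagnosable iff the languages are disjoint, and a finite-state diagnoser is then a separator.

Conversely, for well-structured plants, the existence of finite-state exact-delay diagnosers can be derived from their theorem, and so can the bounded-delay case, by applying it repeatedly. Theorem~\ref{thm:main} goes further in two respects. It covers Noetherian plants. It also covers requirements whose violations involve unboundedly many missing alarms, each justified by a different indistinguishable run.

Separators that set large counters to $\omega$, as $P_h$ does, appear in~\cite{CZ20,KZ23}, and~\cite{KZ23} gives tight size bounds for separators of coverability languages. Regular separability of B\"uchi nets is decidable and differs from disjointness~\cite{BMZ23}, and it is \EXPS-complete~\cite{BKMZ24}. The separator there may be any $\omega$-regular language. The observation sequences on which a diagnoser never triggers its alarm must form a safety language, so Theorem~\ref{thm:critical} answers a different question.

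\subsection{Diagnosability of Petri Nets}

Ushio, Onishi and Okuda~\cite{UOO98} built diagnosers for unbounded nets from coverability trees. Diagnosability of labeled nets was studied in~\cite{CGLS12}, and its standard form is \EXPS-complete~\cite{YL17,BHSS18}. These complexity results concern whether a fault can be detected by an observer with unlimited memory. Our twin net follows the twin-plant method used there. The difference is that the last cycle of a critical run may decrease counters of the witness that were pumped earlier. To our knowledge, the existence of a finite-state diagnoser had not been characterized before.

\section{Conclusions and Future Work}\label{sec:concl}

For Noetherian plants, a finite-state diagnoser can meet every realizable regular safety requirement that is preserved by additional alarms. A single rounded belief construction achieves this, and it also satisfies every \kasl{} specification that has a finite-state diagnoser. For Petri nets, we have determined for each pattern whether the existence of such a diagnoser is decidable, and its complexity when it is.

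Three questions remain. We have not determined the complexity of bounded-delay synthesis for Petri nets when the delay is written in binary. We do not know whether finite-state realizability of finite-delay alarms is decidable for polynomial plants. Finally, $T_k$ usually contains many more tests than a given requirement needs, and selecting tests from counterexamples may give much smaller diagnosers.

\end{document}
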